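# On fluidization of a rigid-viscoplastic medium by arbitrarily small controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider steady three-dimensional flows of an incompressible Bingham medium with constant yield stress in a bounded Lipschitz domain, with homogeneous Dirichlet conditions. Let $\varepsilon>0$, and let the body force be bounded and small relative to the yield stress, the threshold depending only on $\varepsilon$ and the domain. We prove that controls of arbitrarily small $L_2$-norm produce flows whose rigid zone has volume less than $\varepsilon$. For a strongly monotone viscous law it follows that, for a generic force in $L_2$, the volume of the rigid zone tends to zero along a sequence of yield stresses tending to infinity.

## 1. Introduction

A Bingham medium deforms only where its stress reaches the yield limit $g$. The rest of the domain is the rigid zone. When such a material is mixed or displaced, one wants this zone to be small, and it is natural to ask how large a force is needed.

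The study of rigid zones goes back to Mosolov and Miasnikov [3] and to Duvaut and Lions [2]. For the three-dimensional problem, blocking of the flow and the onset of motion are treated in [4, 5, 6]. Results on the size of the moving region are known for the scalar model of pipe flow [7, 8]. To our knowledge, the volume of the deforming region has not been compared with the norm of the force in the vector problem.

Artemov and Skobaneva [1] proved the existence of optimal $L_2$-controls for steady three-dimensional flows and weakly lower semicontinuous costs. They also remark that rigid zones appear as $g$ grows and that the flow is eventually blocked. This is true for forces in $L_3$. For forces in $L_2$, the space used in [1], the scalar model suggests that the deforming volume should at least be $O((\|f\|_2/g)^6)$; see Remark 2.

In this paper we show that no such estimate holds. For constant $g$, a medium at rest under a sufficiently small bounded force can be made to deform in all but a small part of the domain by a control of arbitrarily small $L_2$-norm. If the viscous law is strongly monotone, then for a generic $f\in L_2$ the rigid volume tends to zero along some sequence $g\to\infty$.

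The mechanism is incompressibility. A thin pipe that returns fluid from a sink to a source forces the surrounding material to deform. The squared $L_2$-norm of the force driving a straight pipe is proportional to its length and independent of its radius. We show that a fixed fraction of the pipe can be replaced by gaps, which the fluid crosses with no force applied. Iteration makes the pipe arbitrarily cheap.

We use the duality of limit analysis [9], the radial plastic stress field [10], an energy decay argument of Saint-Venant type [11], and a penalization in the spirit of Ekeland [12]. The compactness argument in Lemma 8 follows an idea of De Philippis and Rindler [13].

## 2. Formulation of the control problem

In a domain $\Omega\subset\mathbb R^3$ we consider the system
$$
(v\cdot\nabla)v-\operatorname{div}\sigma+\nabla p=f+u,\qquad \operatorname{div}v=0,\qquad v|_{\partial\Omega}=0,
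$$
$$
\sigma=\mu(|Ev|)Ev+g\frac{Ev}{|Ev|}\ \text{ if }Ev\ne0,\qquad |\sigma|\le g\ \text{ if }Ev=0.
$$
Here $Ev=\frac12(\nabla v+\nabla v^{\top})$, $f$ is a given force and $u$ is the control. We wish to reduce the rigid volume
$$
\mathcal R(v)=|\{x\in\Omega: Ev(x)=0\}|.
$$

**Remark 1.** We have $\|v\|_{3/2}\le C\|Ev\|_1$ for fields vanishing on $\partial\Omega$. Hence the energy identity gives $v=0$ whenever $C\|f+u\|_3\le g$. A potential force, such as gravity, can be absorbed in the pressure.

**Remark 2.** Let a scalar function $\vartheta\in H^1_0(\Omega)$ minimize $\int(\frac{\mu_0}2|\nabla\vartheta|^2+g|\nabla\vartheta|-f\vartheta)$, and let $\vartheta_t$ be its truncation at the levels $\pm t$. Comparison with $\vartheta-\vartheta_t$ gives $g\|\nabla\vartheta_t\|_1\le\|f\|_2\|\vartheta_t\|_2$. Applying Sobolev's inequality, dividing by $t$ and letting $t\to0$, we obtain
$$
|\{\vartheta\neq0\}|\le C(\|f\|_2/g)^6 .
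$$

## 3. Function spaces used

We write $\|\cdot\|_p$ for the norm in $L_p$. The space $V$ consists of the solenoidal fields in $H_0^1(\Omega)$, with norm $\|Ev\|_2$. Smooth compactly supported solenoidal fields are dense in it.

Matrices carry the Euclidean norm, $T^{\rm d}$ is the deviator of $T$, and $a\odot b=\frac12(a\otimes b+b\otimes a)$. We put $x=(x',x_3)$ and $\mathbb T=\mathbb R/\mathbb Z$. Unless stated otherwise, $\rho=|x'|$. Cutoff functions take values in $[0,1]$.

## 4. Main assumptions

Throughout the paper:

* (i) $\Omega$ is a bounded Lipschitz domain and $g>0$ is constant;
* (ii) $\mu$ is continuous and $0<\mu_0\le\mu\le\mu_1$;
* (iii) $(\mu(|X|)X-\mu(|Y|)Y):(X-Y)\ge\mu_*|X-Y|^2$ for all symmetric $X,Y$, with some $\mu_*\ge0$.

The viscous law is *strongly monotone* if $\mu_*>0$. Constant viscosity is an example.

## 5. Variational formulation: admissible pairs and approximate plastic flows

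Put
$$
\langle Av,z\rangle=\int_\Omega\mu(|Ev|)Ev:Ez+\int_\Omega (v\cdot\nabla)v\cdot z.
$$

**Definition 1.** A field $v\in V$ is a *weak solution* with force $h\in L_2$ if
$$
\langle Av,z-v\rangle+g\|Ez\|_1-g\|Ev\|_1\ge\int_\Omega h\cdot(z-v)\qquad\forall z\in V.
$$
When $h=f+u$, we call $(v,u)$ an *admissible pair*.

Our constructions take place in the limit of slow motion, with yield stress $1$. Let
$$
K(x)=\frac{x}{4\pi|x|^3},\qquad \Sigma=\frac{EK}{|EK|}=\frac1{\sqrt6}\Big(I-3\frac{x\otimes x}{|x|^2}\Big).
$$
A subscript $a$ on these fields, and on $S_R$ below, denotes translation to the point $a$.

**Definition 2.** A *flow* is a field $w$ such that $w-\sum q_aK_a$ is smooth and solenoidal, the sum being finite. For periodic fields this is understood locally. The points $a$ are its *sources*, or *sinks* if $q_a<0$. A *stress* is a symmetric field $T\in L_{6,\rm loc}$ with $|T^{\rm d}|\le1$ and $\operatorname{div}T\in L_{2,\rm loc}$. The *defect* is
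$$
d(w,T)=|Ew|-T^{\rm d}:Ew,\qquad \mathcal D(w,T;O)=\int_Od(w,T).
$$
We omit $O$ when it is the whole domain.

The density $d$ is sublinear in $Ew$, affine in $T$, and satisfies $0\le d\le2|Ew|$. The scaling $w\mapsto s^{-2}w(\cdot/s)$, $T\mapsto T(\cdot/s)$ preserves source strengths and $\mathcal D$. It multiplies $\int|\operatorname{div}T|^2$ by $s$.

For $\tau>0$, the field $\Theta_\tau[w]=Ew/\sqrt{\tau^2+|Ew|^2}$ satisfies
$$
d(w,\Theta_\tau[w])\le\tau,\qquad |\nabla\Theta_\tau[w]|\le\frac{|\nabla Ew|}{\sqrt{\tau^2+|Ew|^2}}.\tag{1}
$$

A direct computation shows that
$$
S_R=\Big(\Sigma-\Big(\sqrt6\log\frac R{|x|}-\frac2{\sqrt6}\Big)I\Big)1_{B_R}
$$
is divergence free in $\mathbb R^3$. Suppose that $a$ is the only source of $w$ in $\overline{B_R(a)}$, and let $H=B_R(a)\setminus B_{R/2}(a)$. Pairing $S_{R,a}-S_{R/2,a}$ with the smooth part of $w$ gives
$$
\int_H|Ew|=\mathcal D(w,\operatorname{sign}(q_a)\Sigma_a;H)+\sqrt6\,|q_a|\log2.\tag{2}
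$$

For a flow $w$ and a smooth solenoidal field $z$, put $\Psi(z)=\int_O(|E(w+z)|-|Ew|)$. If $\mathcal D(w,T;O)<\infty$, then
$$
\Psi(z)=\mathcal D(w+z,T;O)-\mathcal D(w,T;O)+\int_OT:Ez.\tag{3}
$$
A *reference stress* for $w$ is $S=\sum\operatorname{sign}(q_a)S_{R,a}$, where the balls are disjoint and lie in $O$. For $T=S$, the last integral in (3) vanishes.

Fix a smooth nonincreasing function $\varphi(\rho)$, constant for $\rho\le\frac12$ and zero for $\rho\ge\frac34$, with $\int_{\mathbb R^2}\varphi=1$. The *standard pipe* is
$$
P=\varphi(\rho)e_3,\qquad T_P=-\sqrt2\,\chi(\rho)\,e_\rho\odot e_3,
$$
where $\chi\in C_0^\infty(0,1)$ is a cutoff equal to $1$ on $[\frac12,\frac34]$. Its defect is zero. We always mollify with the nonnegative radial kernel
$$
\omega(x)=-\frac1\pi\int_0^\infty\frac{\varphi'(\sqrt{|x|^2+t^2})}{\sqrt{|x|^2+t^2}}\,dt,\qquad \omega_s=s^{-3}\omega(\cdot/s).
$$
Since $\int\omega\,dx_3=\varphi$, the mollified unit current along the axis is exactly $P$. Harmonic fields are unchanged by this mollification.

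**Definition 3.** A number $\beta>0$ is a *price* if, for every $\delta>0$ and all sufficiently large $L$, there are a smooth solenoidal field $w$ and a stress $T$ on $\mathbb R^3$ such that

* both vanish for $\rho\ge1$;
* $(w,T)=(P,T_P)$ for $x_3\notin(0,L)$;
* $\mathcal D(w,T)\le\delta$ and $\int_{0<x_3<L}|\operatorname{div}T|^2\le\beta L$.

## 6. Theorems on fluidization

The main results are the following.

**Theorem 1.** *Assume (i)–(iii). For every $\varepsilon>0$ there is $\eta=\eta(\varepsilon,\Omega)>0$ with the following property. If $\|f\|_\infty\le\eta g$, then for every $\lambda>0$ there is an admissible pair $(v,u)$ with*
$$
\|u\|_2\le\lambda,\qquad \mathcal R(v)<\varepsilon .
$$

**Theorem 2.** *Assume (i)–(iii) with $\mu_*>0$. For every $f$ in a dense $G_\delta$ subset of $L_2(\Omega)$ there are yield stresses $g_n\to\infty$ such that the weak solution $v_n$ with force $f$ and yield stress $g_n$ is unique, and $\mathcal R(v_n)\to0$.*

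**Corollary.** *Assume (i)–(iii), let $f=0$, and let the controls range over any closed ball of positive radius centered at $0$ in $L_2$. Then $J(v,u)=\mathcal R(v)+\|u\|_2^2$ has infimum $0$ over admissible pairs, and the infimum is not attained.*

Indeed, the infimum is $0$ by Theorem 1, while $u=0$ forces $v=0$. Thus the existence theorem of [1] does not extend to this cost.

**Remark 3.** By Remark 1, Theorem 1 fails if $\|u\|_2$ is replaced by $\|u\|_3$. We do not settle the exponents between $2$ and $3$, nor whether $\mathcal R(v)=0$ can be achieved.

We recall three known results.

**Lemma 1** (see [9]). *On a bounded Lipschitz domain $U\subset\mathbb R^3$, for every $z\in W_1^1$ there is a rigid motion $\mathfrak a$ with $\|z-\mathfrak a\|_{3/2}\le C_U\|Ez\|_1$. The constant is invariant under dilations. The inequality also holds on a fixed periodic slab or plane strip, with $\mathfrak a$ the mean value of $z$. If $z$ vanishes on a fixed open subset, one may take $\mathfrak a=0$.*

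**Lemma 2** (Bogovskii, de Rham; see [14]). *On a bounded Lipschitz domain or a periodic slab, the divergence has a linear right inverse on functions of zero mean. It maps $C_0^\infty$ to $C_0^\infty$ and is bounded from $W_{p,0}^k$ to $W_{p,0}^{k+1}$ for $1<p<\infty$, $k\ge0$. A distribution that annihilates solenoidal test fields is a gradient $\nabla p$, and on balls $\|p-\bar p\|_6\le C\|\nabla p\|_{W^{-1}_6}$, where $\bar p$ is the mean.*

**Lemma 3** (see [15, 1]). *If $j\ge0$ is convex and continuous on $V$ and $h\in V'$, there is $v\in V$ with $\langle Av-h,z-v\rangle+j(z)-j(v)\ge0$ for all $z\in V$.*

We also need the duality of limit analysis in a form that allows point sources.

**Lemma 4.** *Let $w$ be a flow in $O$, let $Z$ be a linear space of smooth solenoidal fields with $Ez\in L_1(O)$, and let $\Lambda$ be linear on $Z$. Suppose that $\mathfrak m=\inf_Z(\Psi-\Lambda)>-\infty$. Then there is a symmetric traceless field $\xi$ with $|\xi|\le1$ such that, for all $z\in Z$,*
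$$
\int_O\xi:Ez=\Lambda z,\qquad \mathcal D(w+z,\xi;O)\le\Psi(z)-\Lambda z-\mathfrak m .
$$

*Proof.* The functional
$$
e\mapsto\inf_{z\in Z}\Big\{\int_O(|Ew+Ez+e|-|Ew|)-\Lambda z\Big\}
$$
is convex and $1$-Lipschitz on symmetric traceless $L_1$-fields. Let $\xi$ be a subgradient at $0$. Then
$$
\int_O(|Ew+Ez+e|-|Ew|)-\Lambda z\ge\mathfrak m+\int_O\xi:e\qquad\text{for all } z,e.
$$
Taking $e=-Ez$ and scaling $z$ gives the identity. Taking $z=0$ and $e=-1_GEw$, with compact sets $G$ exhausting the complement of the sources, gives $\mathcal D(w,\xi;O)\le-\mathfrak m$. Now apply (3). ∎

## 7. Pipes of arbitrarily small price

A *network* is a finite sum $\Gamma=\sum Q_k\Gamma_k$. Here $Q_k>0$, and $\Gamma_k$ is the unit current along a segment $\gamma_k$ from $a_k$ to $b_k$. The segments meet only at endpoints, which we call vertices. We write $\gamma=\bigcup\gamma_k$, and $|\gamma|$ for its length. The network *feeds* a flow $w$ if $\operatorname{div}(w+\Gamma)=0$.

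**Lemma 5.** *Let $\beta$ be a price. Let a flow $w$ in $O$ be fed by a network with $\gamma\subset O$, and let $T$ be a stress with $\mathcal D(w,T)<\infty$. For every $\delta>0$ there are a smooth solenoidal field $w'$ and a stress $T'$, equal to $w$ and $T$ outside the $\delta$-neighborhood of $\gamma$, such that*
$$
\mathcal D(w',T')\le\mathcal D(w,T)+\delta,\qquad \|\operatorname{div}(T'-T)\|_2\le(\beta|\gamma|)^{1/2}+\delta .
$$

*Proof.* **Step 1.** At a vertex $a$ put $T_a=\operatorname{sign}(q_a)\Sigma_a$, which is zero if $a$ is not a source. The function $d(w,T_a)$ is bounded near $a$. Replace $T$ by $\zeta T_a+(1-\zeta)T$, where $\zeta$ is a standard cutoff on $B_r(a)$. The defect increases by at most $O(r^3)$. Since $\|\nabla\zeta\|_3\le C$, the divergence changes in $L_2$ by at most
$$
\|\operatorname{div}(T_a-T)\|_{L_2(B_r(a))}+C\|T_a-T\|_{L_6(B_r(a))}\to0\qquad(r\to0).
$$
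Along the rest of $\gamma$, interpolate between $T$ and a mollification of $T$, using a cutoff that vanishes near the vertices. The resulting changes in the defect and in the divergence are again arbitrarily small. We may therefore assume that $T$ is bounded near $\gamma$ and equals $T_a$ near each vertex.

**Step 2.** Fix a large $M$ and let $s$ be small. With $K^k=K_{b_k}-K_{a_k}$, put
$$
w_s=w+\sum_kQ_k\big[(\Gamma_k+K^k)*\omega_s-K^k\big].
$$
This field is smooth and solenoidal. Outside the balls $B_s(a)$ it is $w$ plus $Q_k$ times a rescaled standard pipe along each $\gamma_k$.

In each pipe, leave a length $4Ms$ at both ends unchanged. Replace the middle part by a rescaled pair from Definition 3, with $L=|\gamma_k|/s-8M$ and with defect tending to zero as $s\to0$. Call the resulting velocity $w'$ and the stresses of the pipes $T^k$.

Let $\zeta_k$ be the logarithmic cutoff that equals $1$ within distance $s$ of $\gamma_k$ and $0$ beyond distance $\sqrt Ms$. Then $\int|\nabla\zeta_k|^2\le C/\log M$. For large $M$, the supports of these cutoffs are disjoint outside the balls $B_{Ms}(a)$. Outside these balls put
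$$
T''=\Big(1-\sum\zeta_k\Big)T+\sum T^k.
$$
On that set,
$$
\|\operatorname{div}(T''-T)\|_2\le(\beta|\gamma|)^{1/2}+C(\log M)^{-1/2}+o(1)\qquad(s\to0).
$$
The defect there increases by at most the defects of the pipes plus $2\int|Ew|$ over the supports of the $\zeta_k$. Since $|Ew|\le C|x-a|^{-3}$ near a vertex, this integral is at most $C/M+o(1)$.

**Step 3.** In $B_{3Ms}(a)$ we have $w'=s^{-2}Y_a((x-a)/s)$ plus a field whose gradient is bounded uniformly in $s$. Here $Y_a$ is smooth, solenoidal and independent of $s$.

Define $T'=\Theta_\tau[Y_a]((x-a)/s)$ in $B_{2Ms}(a)$ and $T'=T''$ outside the balls $B_{3Ms}(a)$. In between, interpolate with a rescaled cutoff. In $B_{3Ms}(a)$, the field $T'$ is a rescaling of a fixed stress, so $\int|\operatorname{div}T'|^2=O(s)$ there. By (1), the additional defect is at most $CM^3\tau+o(1)$. It remains to choose $M$, then $\tau$, then $s$. ∎

We next solve two periodic problems for a flow $W$ on a space $X$.

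**(a) Chain.** Let $X=\mathbb R^2\times\mathbb T$, $\rho=|x'|$ and $0<\kappa<1/100$. Let $\Gamma_0$ be the unit current from $-e_3$ to $e_3$, and let $K^0=K_{e_3}-K_{-e_3}$. Take for $W$ the rescaling by $\kappa$ of $(\Gamma_0+K^0)*\omega-K^0$. It is supported in $B_{2\kappa}$, with a unit source at $-\kappa e_3$ and a unit sink at $\kappa e_3$. It is invariant under the orthogonal transformations fixing the axis.

**(b) Layer.** Let $X=\mathbb T^2\times\mathbb R$ and $\rho=|x_3|$. Take a flow $W$ whose only singularity is a unit sink at $0$, and which equals $-\frac12\operatorname{sign}(x_3)e_3$ for $\rho\ge1$. Such a flow exists by Lemma 2. By averaging, we make it invariant under the three coordinate reflections.

**Lemma 6.** *In both cases, for every integer $N\ge3$ there are a smooth solenoidal field $z_N$ and a stress $T_N$ on $X$, vanishing for $\rho>N$, such that*
$$
\operatorname{div}T_N=0,\qquad\|T_N\|_6\le CN,\qquad\mathcal D(W+z_N,T_N)\le Ce^{-cN}.
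$$
*In case (a), $\int_{|x|>2\kappa}|Ez_N|\le C$. Moreover, $\kappa$ can be fixed so that the flux $F_N$ of $z_N$ through horizontal planes satisfies $|F_N|\le\frac12$ for all large $N$.*

*Proof.* All constants below are independent of $N$ and $\kappa$.

**Step 1: a near minimizer.** Let $O=\{\rho<N\}$, and let $Z$ consist of all smooth solenoidal fields on $X$. Take the reference stress $S$ with $R=\kappa$ in case (a) and $R=\frac14$ in case (b). Then $\mathcal D(W,S)\le C$, and (3) gives $\mathfrak m=\inf\Psi\ge-C$.

Choose $z$ with $\Psi(z)\le\mathfrak m+e^{-N}$. By convexity and averaging, we may suppose that $z$ has the symmetries of $W$. By (3),
$$
\mathcal D(W+z,S;O)\le C.\tag{4}
$$
Put $I_k=\int_{k<\rho<N}|Ez|$.

**Step 2: decay.** For $1\le k<N$ we construct $z^k\in Z$, equal to $z$ minus a constant for $\rho\le k$ and zero for $\rho\ge k+1$, such that
$$
\int_{k<\rho<k+1}|Ez^k|\le C(I_k-I_{k+1}).\tag{5}
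$$
Let $\zeta(\rho)$ decrease from $1$ to $0$ inside $(k,k+1)$, with derivatives bounded independently of $k$.

In case (b), symmetry and incompressibility imply that $z$ has zero mean on every horizontal plane. Apply Lemma 1 on each of the two slabs, and correct the divergence of $\zeta z$ by Lemma 2 with $p=\frac32$.

In case (a), $z=z_\rho e_\rho+z_3e_3$, and $z_\rho$ has zero mean in $x_3$. Apply Lemma 1 in the meridian strip $(k,k+1)\times\mathbb T$. It bounds the $L_1$-norm of $z-c_ke_3$ by that of $Ez$, where $c_k$ is the mean of $z_3$. Let $\psi$ be the stream function of $z-c_ke_3$, so that $|\nabla\psi|=\rho|z-c_ke_3|$, normalized to have zero mean in the strip. Put
$$
z^k=\zeta\,(z-c_ke_3)+\zeta'\rho^{-1}\psi\,e_3.
$$
This field is solenoidal. Poincaré's inequality for $\psi$ gives (5), because $\rho$ is comparable to $k$ on the strip.

Since $\Psi(z^k)\ge\mathfrak m$, we obtain $I_k\le C(I_k-I_{k+1})+e^{-N}$. Iterating,
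$$
I_k\le Ce^{-ck}I_1+e^{-N}.\tag{6}
$$
By (4), $I_1\le C$. Hence $z_N=z^{N-1}$ satisfies $\Psi(z_N)\le\mathfrak m+Ce^{-cN}$. In case (a), the stated bound on $\int|Ez_N|$ follows from (4) and (5).

**Step 3: the stress.** Take $\xi$ from Lemma 4 with $\Lambda=0$, and extend it by zero. Then $\operatorname{div}\xi=\nabla p$ on $X$, with $p$ locally constant for $\rho>N$. In case (b) the two constants agree, since the horizontal mean of $\xi_{33}-p$ is independent of $x_3$. We may thus take $p=0$ for $\rho>N$.

Lemma 2, applied to the periodic extension on $B_{2N}$, gives $\|p\|_6\le CN$. The field $T_N=\xi-pI$ has the required properties.

**Step 4: the flux in case (a).** Integration by parts gives
$$
F_N=\int_X(z_N)_3=-\sum_{i=1}^2\int_Xx_i(Ez_N)_{i3},\qquad\text{so}\quad |F_N|\le\int_X\rho|Ez_N|.
$$
By scaling, $\int\rho|EW|\le C\kappa$. By (2) and (4), the integral of $|E(W+z)|$ is bounded on each dyadic shell in $B_\kappa(\pm\kappa e_3)$. By (4), it is also bounded outside these two balls. Therefore
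$$
\int_{B_{\sqrt\kappa}}\rho|Ez|\le C\sqrt\kappa .
$$

Among the dyadic shells between the radii $2\kappa$ and $\sqrt\kappa$, there is one on which $\int|Ez|\le C/|\log\kappa|$. On this shell subtract a rigid motion from $z$, cut off, and correct the divergence, using Lemmas 1 and 2. This gives an element of $Z$ that has the same strain as $z$ inside the shell and vanishes outside it. Comparison yields
$$
\int_{O\setminus B_{\sqrt\kappa}}|Ez|\le\frac C{|\log\kappa|}+e^{-N}.
$$
Together with (5) and (6), this gives $|F_N|\le C/|\log\kappa|+CNe^{-cN}$. ∎

**Proposition.** *Every $\beta>0$ is a price.*

*Proof.* The standard pipe shows that some price exists. Fix $\kappa$ as in Lemma 6. It suffices to show that if $\beta$ is a price, then so is $(1-\kappa)\beta$.

For large $n$, put $N=\lceil\log^2n\rceil$, $R=2N$, $z=z_N$ and $\Phi=1+F_N\in[\frac12,\frac32]$. We use $n$ periods of the chain $W+z$, fed by unit currents on
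$$
[(k+\kappa)e_3,(k+1-\kappa)e_3],\qquad 0\le k<n.
$$
These segments have total length $(1-2\kappa)n$. We join the two ends of the chain to the pipe $\Phi P_R$, where $P_R=R^{-2}P(\cdot/R)$. We describe the end near $x_3=0$; the other is treated in the same way.

Below, $N^C$ denotes a power with exponent independent of $n$. A horizontal dilation reduces a cylinder of radius $R$ and fixed height to a fixed cylinder. Hence the constants of Lemmas 1 and 2 on such cylinders are at most $N^C$.

**Step 1: the velocity.** In the slab $\{0.2<x_3<0.8\}$ we have $W=0$ and $\|Ez\|_1\le C$, so $\|z\|_1\le N^C$ there. Put $z_h=z*\omega_h$, with $h$ small. Mollification preserves rigid motions. Applying Lemma 1 on balls of radius $2h$ and summing, we get
$$
\|z-z_h\|_{L_{4/3}(0.3<x_3<0.75)}\le Ch^{1/4}.\tag{7}
$$

Let $\zeta_1(x_3)$ and $\zeta_2(x_3)$ increase from $0$ to $1$ inside $(0.3,0.4)$ and $(0.6,0.7)$ respectively. Let $\chi_0$ be a cutoff in $B_{1/10}(\kappa e_3)$, equal to $1$ near the center. The field
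$$
\zeta_2(W+z)+(\zeta_1-\zeta_2)z_h+\Phi(1-\zeta_1)P_R-\chi_0K_{\kappa e_3}
$$
has the required sources. The remaining part of its divergence is $r_1+r_2$, where
$$
r_1=\zeta_1'(z_h-\Phi P_R)_3-\nabla\chi_0\cdot K_{\kappa e_3},\qquad r_2=\zeta_2'(z-z_h)_3 .
$$
We have $\int r_1=F_N-\Phi+1=0$ and $\int r_2=0$. Remove $r_1$ by Lemma 2 in $\{\rho<R,\ -1<x_3<0.4\}$. Remove $r_2$ in $\{\rho<R,\ 0.6<x_3<0.7\}$; by (7), this second correction has strain at most $N^Ch^{1/4}$ in $L_1$. Call the resulting flow $w$.

**Step 2: the stress.** Let $T$ equal $T_P(\cdot/R)$ for $x_3\le-2$, $\Theta_\tau[w]$ for $-1\le x_3\le0.4$, and $T_N$ for $x_3\ge0.6$. In the two remaining intervals, interpolate by cutoffs in $x_3$.

Let $\phi\in C_0^\infty(0.3,0.75)$ be a cutoff in $x_3$ equal to $1$ on $[0.4,0.7]$. We have $\int\phi|Ez_h|\le\int\phi|Ez|+Ch$. Since $\operatorname{div}T_N=0$, it follows that
$$
\int\phi\,d(z_h,T_N)\le\int\phi\,d(z,T_N)+Ch+\Big|\int T_N\nabla\phi\cdot(z-z_h)\Big|\le Ce^{-cN}+N^Ch^{1/4}.
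$$
Now use (1), (7), and the fact that $w=z_h$ for $0.4\le x_3\le0.6$. The defect in $\{x_3<0.7\}$ is at most
$$
Ce^{-cN}+N^C(h^{1/4}+\tau).
$$
Choose $h=\tau$ to be a fixed negative power of $N$ for which this tends to zero.

With this choice, for $x_3\le0.6$ the field $w+K_{\kappa e_3}$ has $C^2$-norm at most $N^C$. Hence, for $\rho<R$ and $-2<x_3<0.6$,
$$
1+|EK_{\kappa e_3}|\le N^C\sqrt{\tau^2+|Ew|^2}.
$$
By (1), $|\nabla\Theta_\tau[w]|\le N^C(1+|x-\kappa e_3|^{-1})$ there, and this bound is square integrable. Consequently the end contributes at most $N^C$ to $\int|\operatorname{div}T|^2$.

**Step 3: conclusion.** Between the two ends, $\operatorname{div}T=0$ and the defect is at most $Cne^{-cN}\to0$. Since $N^C=o(n)$, Lemma 5 produces a smooth solenoidal velocity and a stress $T'$ whose defect tends to zero, with
$$
\int_{-2<x_3<n+2}|\operatorname{div}T'|^2\le\big((1-2\kappa)\beta+o(1)\big)n .
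$$
Divide the velocity by $\Phi$, rescale by $1/R$ and translate. We obtain a pair as in Definition 3, of length $L_n=(n+4)/R$, for which the integral is at most $((1-2\kappa)\beta+o(1))L_n$. Since $L_n\to\infty$ and $L_{n+1}/L_n\to1$, every large length $L$ is reached by appending a standard pipe of length $o(L)$. ∎

## 8. Flow from a source in a ball

We now place sinks around a ball so that every nearly optimal flow has almost the radial strain direction inside it.

**Lemma 7.** *For every $\delta>0$ there is a flow $w$, compactly supported in $B_{1+\delta}$, whose only source in $\overline{B_1}$ is a unit source at $0$, such that*
$$
\Psi(z)=\int_{B_{1+\delta}}(|E(w+z)|-|Ew|)\ge\mathcal D(w+z,\Sigma;B_1)-\delta
$$
*for every smooth solenoidal $z$ defined near $\overline{B_{1+\delta}}$.*

*Proof.* **Step 1: geometry.** Let $\alpha\ll\delta$. Choose an open convex polyhedron $\Pi$ with $\overline{B_1}\subset\Pi$ and $\overline\Pi\subset B_{1+\alpha}$. Its normals differ from $x/|x|$ by $O(\sqrt\alpha)$.

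Choose a smooth cutoff $\theta$ that equals $1$ near $\overline{B_1}$, vanishes near the edges of $\Pi$, and has $\|\nabla\theta\|_{4/3}\le\alpha$. This is possible because a standard cutoff at distance $r$ from the edges has $\|\nabla\theta\|_{4/3}=O(r^{1/2})$. Let $U\subset B_{1+\alpha}$ be a smooth connected neighborhood of the edges such that $\theta=0$ near $\overline U$.

In case (b) of Lemma 6, fix $N$ so that the defect is at most $\alpha$. Put $Y=W+z_N+\frac12e_3$. Then $Y=e_3$ for $x_3\le-N$ and $Y=0$ for $x_3\ge N$.

Below, $\ell$ is sufficiently small depending on these choices. The constants $C$ are absolute, and $C_\alpha$ is independent of $\ell$.

**Step 2: the velocity.** For each face $F$, use coordinates in which $F\subset\{x_3=0\}$ and $e_3$ is the outer normal. In the prism $F\times(-N\ell,N\ell)$ write $\theta K=me_3+k$, with $k\perp e_3$. Then $m\ge0$ and $|k|\le C\sqrt\alpha$. Put
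$$
\tilde w=mY(x/\ell)+\zeta(x_3/\ell)\,k
$$
there, where $\zeta$ decreases from $1$ to $0$ inside $(-1,1)$. Outside the prisms put $\tilde w=\theta K1_\Pi$. The definitions agree, since $\theta$ vanishes near the edges.

We have
$$
\operatorname{div}\tilde w=\delta_0-\sum_a m(a)\ell^2\delta_a+r_0,
$$
where $a$ runs over the lattice points of the faces. In the prisms $|r_0|\le C_\alpha(1+|Y(x/\ell)|)$, and elsewhere $r_0=\nabla\theta\cdot K1_\Pi$. Since $Y\in L_{4/3,\rm loc}$, we get $\|r_0\|_{4/3}\le C\alpha$ for small $\ell$.

Let $c_0=\int r_0$, and fix a cutoff $\chi_0\in C_0^\infty(B_1)$ equal to $1$ near $0$. By Lemma 2, solve
$$
\operatorname{div}b=r_0+c_0\nabla\chi_0\cdot K,\qquad b\in W^1_{4/3,0}(B_{1+\alpha}),\qquad\|\nabla b\|_{4/3}\le C\alpha.
$$
The field $\tilde w+c_0\chi_0K-b$ is a sum $\sum q_aK_a$ plus a solenoidal field in $W^1_{1,\rm loc}$ that is harmonic outside $\overline{B_{1+\alpha}}$. Mollify the latter field, changing its strain by at most $\alpha$ in $L_1$. We obtain a flow $w$ supported in $B_{1+2\alpha}$, with $q_0=1+c_0$ and $\int_U|Ew|\le C\alpha$.

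**Step 3: two stresses.** Choose cutoffs $\theta_F\in C_0^\infty(F)$ equal to $1$ near $F\setminus U$. Define
$$
T=S_1+\sum_F\theta_F(x')\,T_N(x/\ell),\qquad S=S_1-\sum_aS_{\ell/4,a}.
$$
The last sum runs over the lattice points for which $B_{\ell/4}(a)$ meets $\operatorname{supp}\theta$. In each formula, the terms have disjoint supports. The field $\operatorname{div}T$ is supported in $U$, and $\|\operatorname{div}T\|_3\le C_\alpha\ell^{1/3}$. Also $\operatorname{div}S=0$, and $S=0$ on $U$.

In the prisms,
$$
E\tilde w=m\ell^{-1}(EY)(x/\ell)+\ell^{-1}\zeta'(x_3/\ell)\,k\odot e_3+O\big(C_\alpha(1+|Y(x/\ell)|)\big).
$$
The three terms contribute at most $C\alpha$, $C\sqrt\alpha$ and $C_\alpha\ell$ to $\mathcal D(\tilde w,T)$. The defect of $\tilde w$ vanishes in $B_1$, and $\int_{\Pi\setminus B_1}|E(\theta K)|\le C\alpha$. The corrections in Step 2 contribute at most $C\alpha$. Thus
$$
\mathcal D(w,T)\le C\sqrt\alpha .
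$$
The same computation gives $\mathcal D(w,S)\le C_\alpha$, because $\mathcal D(Y,-S_{1/4})$ is finite on one period cell.

**Step 4: the lower bound.** Fix $t\in(0,1)$ with $tC_\alpha\le\alpha$, and put $T^*=(1-t)T+tS$. Then $\mathcal D(w,T^*)\le C\sqrt\alpha$. The deviator of $T^*$ equals $\Sigma$ on $B_1$ and has norm at most $1-t$ on $U$. Hence
$$
\mathcal D(w+z,T^*)\ge\mathcal D(w+z,\Sigma;B_1)+t\int_U|E(w+z)|.
$$
The field $\operatorname{div}T^*$ annihilates rigid motions. By Lemma 1, for small $\ell$,
$$
\Big|\int T^*:Ez\Big|\le C_\alpha\ell^{1/3}\int_U|Ez|\le t\int_U|E(w+z)|+C\alpha .
$$
Now (3) gives $\Psi(z)\ge\mathcal D(w+z,\Sigma;B_1)-C\sqrt\alpha$. Divide $w$ by $1+c_0$ and take $\alpha$ small. ∎

The next lemma uses the invertibility of $\Sigma$ to exclude concentration of the strain in thin shear layers.

**Lemma 8.** *Let $w_n$ be flows in $B_1$ whose only source is a unit source at $0$, and let $\mathcal D(w_n,\Sigma;B_1)\to0$. Let $\gamma$ be a closed radius of $B_1$. Suppose that $y_n\in W_2^1(B_1)$ are solenoidal and that*
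$$
y_n-w_n\to0,\qquad d(y_n,\Sigma)\to0\qquad\text{in }L_{1,\rm loc}(B_1\setminus\gamma).
$$
*Then $|\{x\in B_1:Ey_n=0\}|\to0$.*

*Proof.* It suffices to prove this along a subsequence of any given subsequence. For a solenoidal field $y$,
$$
|Ey-(\Sigma:Ey)\Sigma|^2\le2|Ey|\,d(y,\Sigma).\tag{8}
$$
By (2), $Ew_n$ is locally bounded in $L_1$ away from $0$. By (8), a subsequence converges weakly to $\nu\Sigma$, where $\nu\ge0$ is a measure on $B_1\setminus\{0\}$. By (2) again, $\nu\neq0$.

The strain $e$ of a solenoidal field satisfies
$$
\mathcal Ae:=\Delta e-\nabla\operatorname{div}e-(\nabla\operatorname{div}e)^\top=0.
$$
Put $\mathcal L\nu=\Sigma^{-1}:\mathcal A(\nu\Sigma)$. The coefficients of $\mathcal L$ are analytic away from $0$, and its principal part is $3\Delta-2\Delta=\Delta$. Since $\mathcal L\nu=0$, the measure $\nu$ is an analytic function [16]. In particular, $\nu\ne0$ almost everywhere.

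On $B_1\setminus\gamma$ we have $Ey_n\to\nu\Sigma$ in distributions. As $|Ey_n|=\Sigma:Ey_n+d(y_n,\Sigma)$, these strains are locally bounded in $L_1$. Write
$$
Ey_n=(\nu+\nu_n)\Sigma+H_n,\qquad H_n:\Sigma=0.
$$
By (8), $H_n\to0$ in $L_{1,\rm loc}$. The functions $\nu_n$ are locally bounded in $L_1$ and tend to zero in distributions. Moreover, $\mathcal L\nu_n=-\Sigma^{-1}:\mathcal AH_n$.

For $\phi\in C_0^\infty(B_1\setminus\gamma)$ it follows that
$$
\Delta(\phi\nu_n)=\partial_i\partial_jG_n^{ij}+\partial_iG_n^i+G_n^0 .
$$
All the functions $G_n$ are supported in $\operatorname{supp}\phi$. We have $G_n^{ij}\to0$ in $L_1$, while $G_n^i$ and $G_n^0$ are bounded in $L_1$ and tend to zero in distributions.

Apply the Newtonian potential. The last two terms give functions tending to zero in $L_{1,\rm loc}$, since convolution with a locally integrable kernel is locally compact. The first term therefore also gives a locally integrable function. It tends to zero in measure by the weak $(1,1)$ inequality for $\partial_i\partial_j\Delta^{-1}$ [17], applied after mollification.

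Thus $Ey_n\to\nu\Sigma$ in measure. The limit is nonzero almost everywhere, which proves the lemma. ∎

## 9. Proofs of the theorems

We first pass from approximate plastic flows to exact solutions of the viscous problem.

**Lemma 9.** *Let $w\in C_0^\infty(\Omega)$ be solenoidal, and let $T$ be a stress with $h=-\operatorname{div}T\in L_2(\Omega)$. Let $\lambda>0$ and $\delta>\mathcal D(w,T)$. Then there are $t>0$, $y\in V$ and $u'$ with $\|u'\|_2\le\lambda$, such that $ty$ is a weak solution with force $g(h+u')$ and*
$$
\mathcal D(y,T)+\lambda\|y-w\|_2\le\delta .
$$

*Proof.* Apply Lemma 3 with force $gh$ and
$$
j(v)=g\|Ev\|_1+g\lambda\|v-tw\|_2.
$$
By the sum rule for subdifferentials, the resulting $v$ is a weak solution with force $g(h+u')$, where $\|u'\|_2\le\lambda$.

We have $\int h\cdot z=\int T^{\rm d}:Ez$ for $z\in V$. Testing the penalized inequality with $tw$ therefore gives
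$$
g\mathcal D(v,T)+g\lambda\|v-tw\|_2\le gt\,\mathcal D(w,T)+\langle Av,tw-v\rangle .
$$
For small $t$,
$$
\langle Av,tw-v\rangle\le-\mu_0\|v\|_V^2+C_wt(\|v\|_V+\|v\|_V^2)\le C_w't^2 .
$$
Put $y=v/t$, divide by $gt$, and take $t$ small. ∎

**Proof of Theorem 1.**

**Step 1: the sources.** By Vitali's theorem, choose finitely many open balls with disjoint closures in $\Omega$, whose union $B$ satisfies $|\Omega\setminus B|<\varepsilon$. In each ball, $\Sigma$ will denote the radial field about its center. Fix a closed radius in each ball, and let $B'$ be $B$ with these radii removed.

For large $n$, let $w_n^0$ be the sum of rescaled flows from Lemma 7 with $\delta=1/n$, one for each ball. Let $Z$ be the space of solenoidal fields in $C_0^\infty(\Omega)$, and let $\Psi_n$ correspond to $w_n^0$ on $\Omega$. Then
$$
\Psi_n(z)\ge\mathcal D(w_n^0+z,\Sigma;B)-C/n\qquad(z\in Z).\tag{9}
$$

The flow $w_n^0$ is fed by a network that meets $B$ only in the fixed radii. To construct it, connect the sinks around each ball to one point on the extension of its radius, by polygonal paths in the surrounding shell. Then connect that point to the center. Subdivide and merge segments where the paths meet.

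**Step 2: the given force.** We claim that
$$
\Big|\int_\Omega f\cdot z\Big|\le A_n\|f\|_\infty\big(1+\Psi_n(z)_+\big)\qquad(z\in Z),\tag{10}
$$
where $A_n$ depends only on $w_n^0$ and $\Omega$.

Let $G$ be twice the symmetric gradient of the Newtonian potential of $f1_\Omega$. Then $\int f\cdot z=\int G:Ez$ and $\|G\|_{C^{1/2}}\le C\|f\|_\infty$. Airy stress functions in coordinate planes give smooth symmetric divergence-free fields with small support and any prescribed value at a point. Subtracting such fields, we can make $G$ vanish at every source.

The left side of (10) is then at most a constant times $\|f\|_\infty\int\operatorname{dist}(x,\text{sources})^{1/2}|Ez|$. Let $S$ be a reference stress for $w_n^0$. Summing (2) over dyadic shells bounds this integral by a constant times $1+\mathcal D(w_n^0+z,S)$. Now (3) proves (10).

**Step 3: approximate solutions.** Put $\eta_n=1/(nA_n)$. Suppose the theorem is false. Then, for each large $n$, there are data $\mu,g,f,\lambda$ with $\|f\|_\infty\le\eta_ng$ for which every admissible pair with $\|u\|_2\le\lambda$ has $\mathcal R(v)\ge\varepsilon$. Fix $n$ and these data for the moment.

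Let $\Lambda z=g^{-1}\int f\cdot z$. By (9) and (10), $\Psi_n-\Lambda$ is bounded below. Choose a minimizing sequence $z_i$ with $\Psi_n(z_i)-\Lambda z_i\le0$, and put $w^i=w_n^0+z_i$. By (10), $\Psi_n(z_i)\le1/(n-1)$. Hence (9) gives
$$
\mathcal D(w^i,\Sigma;B)\le C/n.\tag{11}
$$
Lemmas 4 and 2 give a stress $T$, independent of $i$, such that
$$
-\operatorname{div}T=f/g,\qquad \mathcal D(w^i,T)\to0.
$$

Choose cutoffs $\phi_n\in C_0^\infty(B')$ that eventually equal $1$ on every compact subset of $B'$. By the Proposition, Lemma 5 may be applied to $(w^i,T)$ with an arbitrarily small price. It yields smooth solenoidal compactly supported fields $\hat w^i$ and stresses $\hat T^i$ with
$$
\mathcal D(\hat w^i,\hat T^i)\to0,\qquad\|\operatorname{div}(\hat T^i-T)\|_2\le\frac\lambda{2g},
$$
and with $(\hat w^i,\hat T^i)=(w^i,T)$ near $\operatorname{supp}\phi_n$.

**Step 4: exact solutions.** Apply Lemma 9 with $\lambda/(2g)$ in place of $\lambda$. We obtain admissible pairs $(t_iy^i,u_i)$ with $\|u_i\|_2\le\lambda$ and
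$$
\|y^i-\hat w^i\|_2\to0,\qquad\int\phi_n\,d(y^i,T)\to0 .
$$
Since $(T-\Sigma):Ew^i\le d(w^i,\Sigma)$ in $B'$, we have
$$
\int\phi_n\,d(y^i,\Sigma)\le\int\phi_n\,d(y^i,T)+\int\phi_n\,d(w^i,\Sigma)+\int\phi_n(T-\Sigma):E(y^i-w^i).
$$
The last integral tends to zero as $i\to\infty$, because $\operatorname{div}(\phi_n(T-\Sigma))$ is a fixed element of $L_2$. By (11), we can choose $i$ so that $y_n=y^i$ and $w_n=w^i$ satisfy
$$
\int\phi_n\,d(y_n,\Sigma)\le C/n,\qquad\|\phi_n(y_n-w_n)\|_2\le1/n .
$$

Now let $n\to\infty$. Lemma 8 applies in each ball and gives
$$
\limsup_{n\to\infty}\mathcal R(y_n)\le|\Omega\setminus B|<\varepsilon.
$$
A positive multiple of $y_n$ is an admissible velocity for the $n$-th data, with control of norm at most $\lambda$. This contradicts the choice of the data. ∎

**Proof of Theorem 2.**

**Step 1: stability.** Let $v,v'$ be weak solutions with the same yield stress and with forces $h,h'$. Adding the two variational inequalities gives
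$$
\mu_*\|v-v'\|_V^2\le C\|v\|_V\|v-v'\|_V^2+C\|h-h'\|_2\|v-v'\|_V .
$$
Hence there is $c_*>0$, independent of $g$, such that
$$
\|v\|_V<c_*\quad\Longrightarrow\quad\|v-v'\|_V\le C\|h-h'\|_2.\tag{12}
$$
In particular, such a solution $v$ is unique.

The functional $\mathcal R$ is upper semicontinuous on $V$, since for every $s>0$
$$
\mathcal R(v')\le|\{|Ev|\le s\}|+s^{-2}\|v-v'\|_V^2.
$$

**Step 2: category.** Let $\mathcal O_n$ be the set of $f\in L_2$ for which, for some $g>n$, there is a weak solution with force $f$ satisfying $\|v\|_V<c_*$ and $\mathcal R(v)<1/n$. By Lemma 3 and Step 1, $\mathcal O_n$ is open.

Let $f\in L_\infty$. Choose $g>n$ so large that Theorem 1 applies with $\varepsilon=1/n$ and that $\int f\cdot z\le g\|Ez\|_1$ on $V$. For the pairs given by Theorem 1, testing with $z=0$ yields $\mu_0\|v\|_V\le C\|u\|_2$. Thus $f+u\in\mathcal O_n$ for controls $u$ of arbitrarily small norm, and $\mathcal O_n$ is dense.

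By Baire's theorem, $\bigcap_n\mathcal O_n$ is a dense $G_\delta$ set. Its elements have the stated property. ∎
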